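# Capacity and Lifetime of Dynamical Attractors in Nonreciprocal Associative Networks near the Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously how the eigenphase spectrum sets the capacity of a nonreciprocal Hebbian network storing an extensive number of two-pattern limit cycles or single patterns, to leading order near their common critical temperature. The spectrum may combine finitely many isolated lines with an arbitrary continuum, provided the rotation angles avoid multiples of $\pi/2$. Although the network violates detailed balance, a free energy governs its slow dynamics and yields an explicit critical load. Above this load, a memory is lost from every initial state in a time independent of the network size. Below it, the longest-lived states hold the memory for an exponentially long time. We bound the exponent from both sides, and the bounds coincide for parallel updates and for identical attractors. For cycles under parallel updates, capacity and lifetime depend only on the weights of the spectral lines and grow with their diversity. Identical cycles are the worst case, every spectrum without lines is optimal, and the ratio of the two capacities is $(11+5\sqrt5)/8\approx2.77$.

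---

A recurrent network that holds many rhythms must keep them from interfering. For static memories the cost of interference is classical. Amit, Gutfreund and Sompolinsky computed the load $\alpha$ at which the Hopfield network stops retrieving, and found the boundary $T\simeq1-1.95\sqrt\alpha$ near the critical temperature [1,2]. Rigorous work established energy barriers at small extensive load [3], the correct power law near $T=1$ up to constants [4], and sharp escape times for finitely many patterns [5]. These arguments rely on an energy function.

For nonreciprocal couplings, path-integral calculations address one long sequence [6] and many cycles of equal length [7]. A single pair of patterns has been studied in detail near its Hopf bifurcation [8]. Aguilera and De Martino [9] extended the path-integral approach to extensively many attractors with arbitrary frequencies. From numerical solutions and simulations, they proposed that the diversity of the eigenphases controls the capacity. This raises three questions: which functional of the spectrum the capacity is, whether diversity always helps, and how long a dynamical memory survives in a finite network.

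Here we answer these questions to leading order near the critical temperature, for blocks of one or two patterns and under two conditions on the spectrum. The diversity result concerns cycles under parallel updates. The lifetime exponent is exact for parallel updates or identical blocks. We work directly with the microscopic Markov chain and assume no mean-field ansatz.

*Model*—We use the network of Ref. [9]. There are $N$ spins $x_i=\pm1$ and $P$ patterns of independent uniform signs. The patterns form the columns of an $N\times P$ matrix $\Xi$ with rows $\xi_i$. They are grouped in blocks $\upsilon=0,\dots,L$, and

$$J_{ij}=\frac1N\,\xi_i^\top A\,\xi_j\quad(i\ne j),\qquad J_{ii}=0,\qquad A=\mathrm{diag}(A^0,\dots,A^L).\tag{1}$$

At each step, each spin is independently refreshed with probability $\Delta\in(0,1]$. A refreshed spin has mean $\tanh(\beta\sum_jJ_{ij}x_j)$.

We take all blocks to have the same critical point $\beta=1$. More precisely, each block of

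$$U=(1-\Delta)I+\Delta A\tag{2}$$

is either a $2\times2$ rotation by an angle $\omega_\upsilon$, or a scalar $\pm1$ with $\omega_\upsilon\in\{0,\pi\}$. For parallel updates ($\Delta=1$) we have $A=U$. For $\Delta<1$, the rotation blocks of $A$ are rescaled so that their thresholds agree.

We study the critical window

$$\beta=1+\epsilon,\qquad P/N\to\alpha=a\epsilon^2,\tag{3}$$

taking $N\to\infty$ first. Our two conditions are the following. Neither $\nu$ nor the distance in (R) depends on $\epsilon$.

**(S)** The distribution of the $P$ eigenphases of $U$ converges to a law $\nu$ on the circle, and all of them lie in its support. The law $\nu$ has finitely many atoms, which we call *lines*, and each is isolated in the support.

**(R)** The angles of the $2\times2$ blocks stay a fixed positive distance from the multiples of $\pi/2$.

*Order parameters*—Let $m=\Xi^\top x/N$ be the vector of overlaps, and put $\psi=Am/\sqrt\epsilon$. The intensity of block $\upsilon$ is $r_\upsilon=|\psi_\upsilon|^2$. We label the target block $0$, fix a small threshold $\theta>0$, and define its lifetime by

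$$\mathcal T=\max_{x}\mathbb E_x\tau,\qquad\tau=\min\{t:r_0(t)\le\theta\}.\tag{4}$$

The maximum runs over all initial spin configurations, and the patterns are quenched.

Each block has a *type* $(\kappa_\upsilon,p_\upsilon)$. Here $p_\upsilon=\nu\{\omega_\upsilon\}$ is the weight of its line, which is zero in the continuum. We set $\kappa_\upsilon=1/2$ for a rotation and $\kappa_\upsilon=2/3$ for a scalar. Each eigenphase has an effective temperature

$$\Theta(\omega)=\left[\frac{\Delta}{2-\Delta}+\frac{\Delta^2}{|e^{i\omega}-1+\Delta|^2}\right]^{-1},\tag{5}$$

with extreme values $\Theta_{\min},\Theta_{\max}$ on the support of $\nu$. For parallel updates $\Theta\equiv1/2$.

*Capacity and lifetime*—Let $p_{\max}$ be the largest line weight, or zero if there are no lines. For $\gamma\ge\gamma_*:=2\sqrt{ap_{\max}}$ define

$$w(\gamma,p)=\frac{\gamma+\sqrt{\gamma^2-4ap}}2,\qquad g(\gamma)=a\int\frac{\Theta(\omega)\,d\nu(\omega)}{w(\gamma,\nu\{\omega\})}.\tag{6}$$

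With $w_\upsilon(\gamma)=w(\gamma,p_\upsilon)$, put

$$D(\gamma)=1+\gamma-g(\gamma)-\frac{w_0(\gamma)w_0'(\gamma)}{\kappa_0},\tag{7}$$

allowing $D(\gamma_*)=-\infty$. Expanding in Catalan numbers gives $D(\sqrt a\,s)=1-\sqrt a\,\Phi(s)$, where

$$\Phi(s)=\Big(\frac1{\kappa_0}-1\Big)s+\sum_{j\ge0}\mathrm{Cat}_j\,\frac{S_j+jp_0^{\,j+1}/\kappa_0}{s^{2j+1}},\qquad S_j=\int\Theta(\omega)\,\nu\{\omega\}^j\,d\nu(\omega),\tag{8}$$

and $0^0=1$. Thus $D$ is strictly concave. It is positive somewhere exactly when $a$ is below

$$a_c=\Big[\min_{s\ge2\sqrt{p_{\max}}}\Phi(s)\Big]^{-2}.\tag{9}$$

For $a<a_c$, write $\{D\ge0\}=[\gamma_-,\gamma_+]$ and define the barrier

$$V=\min\left\{\int_{\gamma_-}^{\gamma_+}\!D,\ \ \min_{\upsilon\ne0,\ \gamma\in[\gamma_-,\gamma_+]}\left[\int_\gamma^{\gamma_+}\!D+\frac{w_\upsilon(\gamma)^2}{2\kappa_\upsilon}\right]\right\}>0.\tag{10}$$

The two terms are two ways of forgetting. In the first, the memory dissolves into the crosstalk. In the second, another stored attractor grows and displaces it.

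**Theorem.** *Assume (S) and (R). Fix $a>0$, $\eta>0$ and a sufficiently small $\theta>0$. For every sufficiently small $\epsilon$, the following hold with probability tending to one as $N\to\infty$, simultaneously for all choices of the target.*

*(a) If $a>a_c$, then $\mathcal T$ is bounded independently of $N$.*

*(b) If $a<a_c$, then*

$$\frac{V}{2\Theta_{\max}}-\eta\ \le\ \frac{\ln\mathcal T}{N\epsilon^2}\ \le\ \frac{V}{2\Theta_{\min}}+\eta.\tag{11}$$

*(c) If $\nu$ has no lines and (R) is imposed only on the target, then (a) remains true, and $a<a_c$ implies $\mathcal T\ge e^{cN}$ for some $c=c(\epsilon)>0$.*

The capacity is therefore $\alpha_c\simeq a_c\epsilon^2$. For parallel updates the lifetime is $\exp[N\epsilon^2(V+o(1))]$.

*Encoding identical cycles*—When all blocks are equal, $\Theta$ is constant and the bounds in (11) coincide for every $\Delta$. With $p=1$ for scalars and $p=1/2$ for rotations, the substitution $t=ap/w^2$ gives

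$$a_c=\max_{0<t<1}\ \frac tp\left[\frac1{\kappa(1-t)}-1-t+\frac{\Theta t}p\right]^{-2}.\tag{12}$$

For the Hopfield network, $\Theta=1-\Delta/2$. As $\Delta\to0$ we find $a_c^{-1/2}\to1.954$, in agreement with Ref. [2]. At $\Delta=1$ we find $a_c=1/3$. Identical cycles at $\Delta=1$ have $a_c=5\sqrt5-11\approx0.180$.

The identical rotations by $\phi$ of Ref. [9] are covered for any $\Delta$, subject to (R), by absorbing their Hopf threshold $\beta_c(\phi)$ into $A$. Then $\Theta^{-1}=\Delta/(2-\Delta)+\beta_c^{-2}$, which tends to $\cos^2\phi$ as $\Delta\to0$ for $|\phi|<\pi/2$. In this limit even the slowest cycles keep only $0.53$ of the Hopfield capacity. Faster cycles are effectively hotter, and $a_c\sim\frac14\cos^2\phi$ as $\phi\to\pi/2$.

*Encoding cycles with a continuous spectrum*—For $\Delta=1$ and no lines, $\Phi(s)=(\kappa_0^{-1}-1)s+1/(2s)$. Hence $a_c=1/2$ for a cycle, and $a_c=1$ for a fixed point stored among cycles. The latter is three times the coherent value, and agrees with the expansion of the equations of Ref. [6] at $T=1$. By part (c), these thresholds hold for uniformly distributed eigenphases and for a Gaussian spread of any fixed width.

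For cycles satisfying (R) and $1/6\le a<1/2$, the first term of (10) is the minimum:

$$V=\tfrac12\sqrt{1-2a}-a\,\mathrm{artanh}\sqrt{1-2a}.$$

At small load the second term is smaller, and $V\to1/3$ as $a\to0$.

*Partial coherence*—List the line weights as $p_{(1)}\ge p_{(2)}\ge\cdots$, padded with zeros. Call one spectrum *more diverse* than another if none of its partial sums $p_{(1)}+\dots+p_{(j)}$ is larger. Splitting a line, equalizing two lines, or spreading a line into a continuum all increase diversity. Define the capacity and barrier of the network as the minima of $a_c$ and $V$ over targets.

**Corollary.** *Let $\Delta=1$, let all blocks be rotations, and assume (S) and (R). The capacity and barrier of the network depend on $\nu$ only through its line weights. A more diverse spectrum has a strictly larger capacity unless the weights are the same. Its barrier is at least as large at every load below both capacities. Moreover*

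$$5\sqrt5-11\le a_c\le\tfrac12,$$

*with equality on the left only for a single pair of lines $\pm\omega$ of total weight one, and on the right exactly when there are no lines.*

*Proof.* By (8), the target with $p_0=p_{\max}$ has the smallest $D$. For $j\ge1$ we have $S_j=\frac12\sum_ip_{(i)}^{j+1}$. These sums and $p_{\max}$ do not increase with diversity, and $S_1$ strictly decreases unless the weights agree [10]. Hence $D$ increases pointwise and its domain does not shrink. This proves the claims on $a_c$, since the extreme weight lists are $(\frac12,\frac12)$ and the empty list.

The smallest $w_\upsilon$ does not decrease either. To compare barriers, consider the bracket in (10) for the larger $D$. Below the old $\gamma_-$ it is at least the old first term. On the old interval it is at least the old bracket. Above the old $\gamma_+$ it is at least the old bracket at $\gamma_+$. The first term of (10) also increases. The same comparison shows that the target with $p_0=p_{\max}$ has the smallest barrier. ∎

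*Discussion*—The sums $\sum_ip_{(i)}^{j+1}$ that determine the capacity are those behind Hill's diversity numbers in ecology [11]. Near the critical point and under parallel updates, the proposal of Ref. [9] thus holds in a precise form. The values of the frequencies are irrelevant, and what matters is how many memories share each one. That patterns stored at different frequencies decouple was observed in oscillatory rate networks [12]. Equations (9) and (10) quantify this effect at extensive load.

The theorem is asymptotic in $\epsilon$. It does not cover chaotic attractors, or lines broadened to a width comparable to $\epsilon$. As in Ref. [2], capacity here means the existence of a metastable retrieval state, and we do not compute its basin of attraction.

## End Matter

*Summary of the proof*—Near $\beta=1$ the overlaps rotate quickly while their amplitudes change slowly. Averaging over the rotation, as is done for one block in Ref. [8], removes the crosstalk between different frequencies. Within a line of weight $p$, it leaves a symmetric random matrix with a semicircle spectrum of variance $ap$. The averaged system resembles the spherical spin glass [13] with an added quartic term.

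We then replace the $P$ overlaps by finitely many order parameters and show that these descend a free energy. The escape estimates follow the scheme of Freidlin and Wentzell [14]. An additional difficulty is that any of the extensively many blocks may become macroscopic during an exponentially long time. We handle this by maximizing the free energy over the choice of tracked blocks.

*Results used from the literature*—In (F1) and (F2), $M$ is an $N\times d$ matrix of i.i.d. bounded, centered, real or complex entries of unit variance, and $d/N\to y\in(0,1)$.

**(F1)** The extreme eigenvalues of $M^*M/N$ converge to $(1\pm\sqrt y)^2$ [15].

**(F2)** The spectral measures of $M^*M/N$ in polynomially many deterministic unit vectors converge to the Marchenko–Pastur law, uniformly and in probability [16].

**(F3)** A $d'\times d$ matrix with independent isotropic sub-Gaussian rows has all singular values in $\sqrt{d'}\pm C(\sqrt d+t)$, with probability at least $1-2e^{-t^2}$ [17].

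**(F4)** If $v$ has independent bounded centered entries, then $v^\top Hv$ deviates from its mean by more than $t$ with probability at most $2\exp[-c\min(t^2/\|H\|_F^2,t/\|H\|)]$ [17].

# Supplemental Material

Put $n=N\epsilon^2$, so that $P/n\to a$. We fix a large radius $R$ depending only on $a,\Delta,\nu$. The remaining parameters are chosen in the order

$$\delta,\quad\varsigma,\quad1/k,\quad1/K,\quad\epsilon,\quad1/N,$$

each sufficiently small given the earlier ones. The symbol $o(1)$ denotes a quantity made arbitrarily small in this way, uniformly over blocks and over states in the ball considered. Errors are measured in Euclidean or operator norm. Statements about the patterns hold with probability tending to one.

## I. Derivation of the slow dynamics

### A. One update

Let $G=(\Xi^\top\Xi/N-I)/\epsilon$. By (F1), $\|G\|\le3\sqrt a$. By (F3) and a union bound, every set $\mathcal S$ of at most $2P$ sites satisfies

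$$\frac1N\sum_{i\in\mathcal S}(\xi_i\cdot e)^2\le C\epsilon^2\ln(1/\epsilon)\qquad\text{for all unit vectors }e.\tag{S1}$$

Hence fewer than $P$ sites have $|\xi_i\cdot e|>\ell:=C'\sqrt{\ln(1/\epsilon)}$.

Let $\varphi$ be a function on $\mathbb R^2$ whose supremum and Lipschitz constant are at most $C\ell^4$. Apply Hoeffding's inequality on an $\epsilon$-net of $\exp[CP\ln(1/\epsilon)]$ pairs. It shows that $N^{-1}\sum_i\varphi(\xi_i\cdot e,\xi_i\cdot e')$ is within $\sqrt\epsilon$ of its mean for all unit $e,e'$. We use this for $\min(u^2,1)$, and for $uv^3$ with both arguments truncated at $\pm\ell$.

Let $|y|\le C\sqrt\epsilon$, and write $y^3$ for the entrywise cube. Then

$$\frac1N\Xi^\top\tanh(\Xi y)=(I+\epsilon G)y-|y|^2y+\tfrac23y^3+o(\epsilon^{3/2}).\tag{S2}$$

To see this, pair the left side with a unit vector $e$ and take $e'=y/|y|$. On sites where neither argument is truncated, use $\tanh u-u=-u^3/3+O(u^5)$ and $\mathbb E[\xi(\xi\cdot y)^3]=3|y|^2y-2y^3$. On the other sites use $|\tanh u-u|\le|u|$ and (S1). Truncation changes the mean by $o(1)$, by the sub-Gaussian tails.

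Removing the diagonal of $J$ changes each field by at most $\|A\|P/N=O(\epsilon^2)$, which is negligible in (S2). For $|\psi|\le R+1$, one update therefore gives

$$\psi'=U\psi+\epsilon\,\Delta A\,f(\psi)+o(\epsilon)+\zeta,\qquad f(\psi)=(1-|\psi|^2)\psi+G\psi+\tfrac23\psi^3,\tag{S3}$$

where $\zeta=A\Xi^\top(x'-\mathbb Ex')/(N\sqrt\epsilon)$.

In every state, $\zeta$ is sub-Gaussian with variance proxy $C\epsilon/n$ in dimension $P$. Thus $\mathbb Ee^{n|\zeta|^2}\le e^{Cn\epsilon}$. We call a step with $|\zeta|>\epsilon^{1/4}$ a *jump*. Its probability is at most $e^{-cn/\sqrt\epsilon}$.

Put $B=\Delta U^{-1}A$. Its symmetric part is $\mu=1-(1-\Delta)\cos\omega\ge\Delta$. By (5),

$$\Sigma:=\Delta(2-\Delta)AA^\top=2\mu\Theta.$$

For bounded $u\in\mathbb R^P$, tilt the law of one update by $e^{nu\cdot\zeta}$. The spins remain independent, and spin $i$ is tilted by $\epsilon^{3/2}\xi_i\cdot A^\top u$. Outside $2P$ sites both the tilt and the local field are $o(1)$, so the spin has variance $\Delta(2-\Delta)+o(1)$. By (S1), the covariance of $\zeta$ is $(\epsilon/n)(\Sigma+o(1))$. Integrating along the segment from $0$ to $u$ gives

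$$\mathbb E_u\zeta=\epsilon(\Sigma u+o(1)),\qquad\ln\mathbb Ee^{nu\cdot\zeta}=n\epsilon\big(\tfrac12u\cdot\Sigma u+o(1)\big).\tag{S4}$$

The last expression is also the relative entropy of the tilted update.

### B. Entry into the critical window

We show that there are constants $R_0,C$ such that, from every initial state,

$$\mathbb P(|\psi_t|>R_0)\le e^{-n}\qquad\text{for each }t\ge C/\epsilon^2.\tag{S5}$$

The vector $y=Am$ is bounded. With $\chi=\|\Xi\|/\sqrt N=1+O(\epsilon)$, define

$$\Lambda(y)=\frac1N\sum_i\ln\cosh(\xi_i\cdot y/\chi),\qquad v=\nabla\Lambda(y).$$

Then $0\preceq\nabla^2\Lambda\preceq I$. The estimate for $\min(u^2,1)$ gives $\Lambda\ge c|y|^2$. The mean update is

$$\mathbb Ey'=(1-\Delta)(y-v+Uv)+\Delta Uv+O(\epsilon|y|+\epsilon^2).$$

Since $U$ is orthogonal,

$$\Lambda(y-v+Uv)\le\Lambda(y)+v\cdot(Uv-v)+\tfrac12|Uv-v|^2=\Lambda(y).$$

From $\tanh^2=1-e^{-2\ln\cosh}$ and Jensen's inequality,

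$$\Lambda(Uv)\le\tfrac12|v|^2\le\tfrac12(1-e^{-2\Lambda(y)})\le\Lambda(y)-c\Lambda(y)^2.$$

Put $W=\Lambda/\epsilon$. By convexity, $W'\le W+\epsilon(C-cW^2)+u\cdot\zeta+|\zeta|^2/2$, where $u$ depends only on the current state and $|u|^2\le C(W+1)$. The sub-Gaussian bounds give $\mathbb Ee^{nW'}\le e^{-n\epsilon}e^{nW}+e^{Cn}$. Initially $W\le C/\epsilon$, so iteration and Markov's inequality prove (S5).

### C. Averaging over the rotation

Let $\bar G$ be the sum of the compressions of $G$ to the complex eigenspaces of $U$ belonging to lines. It is real, symmetric and commutes with $U$. We claim that

$$\frac1K\sum_{t<K}U^{-t}GU^t=\bar G+o(1).$$

Cut the continuum into arcs of small mass, and treat each line as a separate piece. Let $G'$ be the block of $G$ between two pieces at positive distance. On these pieces, $(1-e^{i(\omega'-\omega)})^{-1}$ agrees with an absolutely convergent Fourier series $\sum_ja_je^{ij(\omega'-\omega)}$. Therefore $G'=H-U^{-1}HU$ with $H=\sum_ja_jU^{-j}G'U^j$, and its average is $O(1/K)$. By (S), the only other blocks outside $\bar G$ join equal or adjacent arcs. By (F3), their sum has norm at most $C$ times the square root of the largest arc mass. This proves the claim.

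On a rotation block, in complex notation, the entrywise cube of $y$ is $\frac34|y|^2y+\frac14\bar y^3$. By (R), the second term averages to $O(1/K)$.

Call $K$ consecutive steps a *round*. In a round without jumps that starts from $|\psi|\le R$, we have $\psi_t=U^t\psi+O(K\epsilon^{1/4})$. Summing (S3) gives

$$U^{-K}\psi_K=\psi+K\epsilon\Big\{B\big[(1-|\psi|^2)\psi+\bar G\psi+(\kappa_\upsilon r_\upsilon\psi_\upsilon)_\upsilon\big]+o(1)\Big\}+Z,\tag{S6}$$

where $Z=\sum_{t=1}^KU^{-t}\zeta_t$. The error involves only $K,\epsilon,N$. Tilting step $t$ by $U^tu$ adds $\Sigma u$ inside the braces, with $Z$ recentered. Below, time derivatives refer to the slow time $\epsilon t$ in the rotating frame.

### D. Order parameters and free energy

Draw $\omega$ from $\nu$, and then $\lambda$ from the centered semicircle law of variance $a\nu\{\omega\}$. Let $\varrho$ be their joint law weighted by $a\Theta(\omega)$. Then $g(\gamma)=\int(\gamma-\lambda)^{-1}d\varrho$.

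We divide the support of $\varrho$ into *bins* $b$ of positive mass $\varrho_b$, identifying $\omega$ with $-\omega$. For each line, cut the semicircle into intervals of length at most $\delta$, and let $\lambda_b$ be the upper endpoint. Cut the continuum into arcs of length at most $\delta$, with $\lambda_b=0$. Let $\mu_b,\Theta_b$ be the $\varrho$-averages of $\mu,\Theta$ on $b$.

Let $\Pi_b$ be the corresponding joint spectral projection of $U$ and $\bar G$. Eigenvalues outside a semicircle are assigned to its end bins. Let $E_\upsilon$ be the inclusion of block $\upsilon$ in $\mathbb R^P$. Define $\sigma_{\upsilon b}$ as the semicircle probability of $b$ if $b$ belongs to the line of $\upsilon$, as $1$ if $b$ is the arc of $\upsilon$, and as $0$ otherwise.

On a line of weight $p$, the matrix $I+\epsilon\bar G$ is a sample covariance matrix of aspect ratio $ap\epsilon^2$, built from entries $\pm1$ or $(\pm1\pm i)/\sqrt2$. The centered and rescaled Marchenko–Pastur law tends to the semicircle as $\epsilon\to0$. So (F1), (F2) and polarization give $\|(\bar G-\lambda_b)\Pi_b\|\le2\delta$ and

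$$\frac{\mathrm{Tr}\,\Pi_b\Sigma}n=2\mu_b\varrho_b+o(1),\qquad E_\upsilon^\top\Pi_bE_\upsilon=\sigma_{\upsilon b}I+o(1),\qquad E_\upsilon^\top\bar G^j\Pi_bE_{\upsilon'}=o(1)\tag{S7}$$

for $\upsilon\ne\upsilon'$ and fixed $j$. These errors vanish with $\epsilon$ and $1/N$ at fixed bins.

For a set $\mathcal I\ni0$ of $O(k)$ tracked blocks, define $X=X^{\mathcal I}(\psi)=(q,s)$ by

$$q_{\upsilon b}=\frac{E_\upsilon^\top\Pi_b\psi}{\sqrt{\sigma_{\upsilon b}}}\quad(\upsilon\in\mathcal I,\ \sigma_{\upsilon b}>0),\qquad s_b=\Big(\varsigma+|\Pi_b\psi|^2-\sum_{\upsilon\in\mathcal I}|q_{\upsilon b}|^2\Big)^{1/2}.$$

By (S7), $s_b^2\ge\varsigma/2$. Also $\psi_\upsilon=\sum_b\sqrt{\sigma_{\upsilon b}}\,q_{\upsilon b}$, so $r_\upsilon\le|q_\upsilon|^2$. Put $\gamma_X=|X|^2-1$ and $r_{\rm out}=\max_{\upsilon\notin\mathcal I}r_\upsilon$. The free energy is

$$F(X)=\frac{\gamma_X^2}2-\sum_b\lambda_b\Big(s_b^2+\sum_{\upsilon\in\mathcal I}|q_{\upsilon b}|^2\Big)-\sum_{\upsilon\in\mathcal I}\frac{\kappa_\upsilon r_\upsilon^2}2-\sum_b\varrho_b\Big(1+\ln\frac{s_b^2}{\varrho_b}\Big).\tag{S8}$$

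Its gradient is given by

$$\tfrac12\nabla_{q_{\upsilon b}}F=(\gamma_X-\lambda_b)q_{\upsilon b}-\kappa_\upsilon r_\upsilon\sqrt{\sigma_{\upsilon b}}\,\psi_\upsilon,\qquad\tfrac12\partial_{s_b}F=(\gamma_X-\lambda_b)s_b-\frac{\varrho_b}{s_b}.\tag{S9}$$

We let $B,\mu,\Theta$ act on $q_{\upsilon b}$ as on block $\upsilon$, and on $s_b$ as $\mu_b,\mu_b,\Theta_b$ respectively. Let $Y$ be the Jacobian of $\psi\mapsto X$.

**Lemma 1.** *Let $|\psi|\le R$. Outside an event of probability $e^{-cn}$, with $c$ independent of $\epsilon$ and $N$,*

$$X(U^{-K}\psi_K)=X+K\epsilon\big[-\tfrac12B\nabla F(X)+O(r_{\rm out})+o(1)\big]+YZ,\tag{S10}$$

*with $|Z|^2\le CK\epsilon$ and $|YZ|^2=o(\epsilon)$. A bounded tilt $u$ adds $Y\Sigma u$ to the bracket. Up to $o(1)$, the matrix $Y\Sigma Y^\top$ is diagonal, with entries $2\mu\Theta$ on the $q$ coordinates and $2\mu_b\Theta_b(1-\varsigma/s_b^2)$ on $s_b$.*

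*Proof.* Put $e_{\upsilon b}=\Pi_bE_\upsilon/\sqrt{\sigma_{\upsilon b}}$ and $z_b=\Pi_b\psi-\sum_{\upsilon\in\mathcal I}e_{\upsilon b}q_{\upsilon b}$. The rows of $Y$ are $e_{\upsilon b}^\top$ and $z_b^\top/s_b$. By (S7) they are orthogonal up to $o(1)$, with squared norms $1$ and $1-\varsigma/s_b^2$. This gives the formula for $Y\Sigma Y^\top$.

Apply $Y$ to the drift in (S6). We obtain $-\frac12B\nabla F$ without the terms $\mu_b\varrho_b/s_b$. Replacing $\bar G$ and $\mu$ by their bin values costs $O(\delta)$. The regularization costs $O(\sqrt\varsigma)$ per bin. The cubic terms of untracked blocks have norm at most $Rr_{\rm out}$.

The missing terms come from second order. Fix a tolerance $t>0$, which may depend on $\delta,\varsigma,k,K$. By (F4) and (S7), each $|\Pi_b\zeta|^2$ is within $t\epsilon$ of $2\mu_b\varrho_b\epsilon$, except with probability $e^{-cn}$. By conditional sub-Gaussianity, and with the same exception, the cross terms between different steps and the squared entries of $YZ$ are at most $t\epsilon$. Hence $|\Pi_bZ|^2=K\epsilon(2\mu_b\varrho_b+o(1))$. The only second-order term that survives in the expansion of $X$ is $|\Pi_bZ|^2/(2s_b)$, as required. ∎

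To avoid fixing the tracked blocks, define

$$F_{\mathcal I}(\psi)=F(X^{\mathcal I})-\sum_{\upsilon\notin\mathcal I}\frac{\kappa_\upsilon r_\upsilon^2}2,\qquad\mathcal L(\psi)=\max_{\mathcal I\ni0,\ |\mathcal I|=k}F_{\mathcal I}(\psi).$$

These functions are invariant under $U$, and $F_{\mathcal I}$ depends on $\mathcal I$ only through the logarithms in (S8). Call $\mathcal I$ *leading* if $F_{\mathcal I}\ge\mathcal L-\epsilon^{1/5}$.

A leading set has $r_{\rm out}=o(1)$, and so $F(X^{\mathcal I})=\mathcal L+o(1)$. Indeed, some member other than $0$ has $|q_\upsilon|^2\le C/k$, and removing it lowers $F_{\mathcal I}$ by at most $C/(k\varsigma)$. Inserting an untracked block $\upsilon$ in its place raises $F_{\mathcal I}$ by at least $c\,r_\upsilon\min_b\varrho_b$.

**Lemma 2.** *Fix $\Theta'>\Theta_{\max}$ and $d>0$ before choosing $\delta$. Suppose that $|\psi|\le R$ and that $|\nabla F(X^{\mathcal I})|\ge d$ for every leading $\mathcal I$. Then, for some $c>0$ independent of $N$,*

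$$\mathbb E\Big[e^{n(\mathcal L(\psi_K)-\mathcal L(\psi))/2\Theta'};\ \text{no jump}\Big]\le e^{-cN}.$$

*Proof.* Without jumps, every $F_{\mathcal I}$ changes by $O(\epsilon^{1/4})$ in a round. So the final maximizer was leading at the start. There are at most $N^k$ sets, and it suffices to prove the bound for each leading $F_{\mathcal I}$.

The exceptional event of Lemma 1 contributes at most $\exp[-cn+O(n\epsilon^{1/4})]$. Outside it, with $Q=\nabla F\cdot\mu\nabla F\ge\Delta d^2$, the change in $F_{\mathcal I}$ is

$$K\epsilon\big[-Q/2+o(1)(1+Q)\big]+u\cdot Z,$$

where $u=Y^\top\nabla F+o(1)$ is deterministic. Here we used that the untracked quartic sum has gradient and Hessian $O(r_{\rm out})$. By (S4) and Lemma 1, the logarithm of the expectation is at most

$$\frac{nK\epsilon}{4\Theta'}\Big[-\Big(1-\frac{\Theta_{\max}}{\Theta'}\Big)Q+o(1)(1+Q)\Big].$$

This is negative and proportional to $N$. ∎

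## II. The free-energy landscape

In this section $X$ is any point with $s_b>0$ in a fixed ball, and $\mathbf r=(r_\upsilon)_{\upsilon\in\mathcal I}$.

### A. Minimizing at fixed intensities

For every $\gamma$, we can rewrite (S8) as

$$\begin{aligned}F={}&\tfrac12(\gamma_X-\gamma)^2-\gamma-\tfrac12\gamma^2+\sum_\upsilon\Big[\sum_b(\gamma-\lambda_b)|q_{\upsilon b}|^2-\tfrac12\kappa_\upsilon r_\upsilon^2\Big]\\&+\sum_b\Big[(\gamma-\lambda_b)s_b^2-\varrho_b-\varrho_b\ln\frac{s_b^2}{\varrho_b}\Big].\end{aligned}\tag{S11}$$

Let $\gamma>\gamma_*$, and put $1/w^\delta_\upsilon=\sum_b\sigma_{\upsilon b}/(\gamma-\lambda_b)$. By Cauchy–Schwarz, the inner sum over $b$ is at least $r_\upsilon w_\upsilon^\delta$. The last bracket is at least $\varrho_b\ln(\gamma-\lambda_b)$. Define

$$\mathcal G(\gamma,\mathbf r)=\sum_\upsilon\Big(r_\upsilon w_\upsilon-\frac{\kappa_\upsilon r_\upsilon^2}2\Big)-\gamma-\frac{\gamma^2}2+\int\ln(\gamma-\lambda)\,d\varrho,$$

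and let $\mathcal G_\delta$ be its binned version. Recall that $1/w_\upsilon$ is the Stieltjes transform of the semicircle law. Since $\lambda\le\lambda_b\le\lambda+\delta$, we have $\mathcal G_\delta\le\mathcal G$ and $\mathcal G_\delta(\gamma+\delta,\mathbf r)\ge\mathcal G(\gamma,\mathbf r)-O(\delta)$. Hence, for bounded $\gamma\ge\gamma_*$,

$$F(X)\ge\mathcal G(\gamma,\mathbf r)+\tfrac12(\gamma_X-\gamma)^2-O(\delta).\tag{S12}$$

Both $\mathcal G$ and $\mathcal G_\delta$ are strongly concave in $\gamma$. Let $\gamma(\mathbf r)$ and $\gamma_\delta$ be their maximizers, and put $\mathcal F(\mathbf r)=\max_\gamma\mathcal G$. The function $\gamma(\mathbf r)$ is continuous, $\gamma_\delta\to\gamma(\mathbf r)$, and $\gamma_\delta>\gamma_*$. Given directions for the $\psi_\upsilon$, define $X[\mathbf r]$ by

$$q_{\upsilon b}=\frac{w_\upsilon^\delta\sqrt{\sigma_{\upsilon b}}\,\psi_\upsilon}{\gamma_\delta-\lambda_b},\qquad s_b^2=\frac{\varrho_b}{\gamma_\delta-\lambda_b}.\tag{S13}$$

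The condition $\partial_\gamma\mathcal G_\delta=0$ says that $\gamma_X=\gamma_\delta$. Thus $F(X[\mathbf r])=\max_\gamma\mathcal G_\delta\le\mathcal F(\mathbf r)$.

If $\mathbf r'\to\mathbf r$ with the same finite support and $\delta\to0$, then $|X[\mathbf r']-X[\mathbf r]|\to0$. For $q$ this follows from (S13), because $\gamma(\mathbf r)>2\sqrt{ap_\upsilon}$ whenever $r_\upsilon>0$. All the $s_b$ move in the same direction with $\gamma_\delta$, so $|s-s'|^2\le\big||s|^2-|s'|^2\big|$. This tends to zero since $|s|^2=1+\gamma_\delta-|q|^2$.

### B. The retrieval well

Let $a<a_c$. Write $\mathbf r^\gamma$ for the vector whose only nonzero entry is $r_0=w_0(\gamma)/\kappa_0$. The retrieval state is $X^*=X[\mathbf r^{\gamma_+}]$, and we put $F^*=\mathcal F(\mathbf r^{\gamma_+})$. Completing the square in $r_0$ gives

$$\mathcal G(\gamma,\mathbf r)=F^*+\int_\gamma^{\gamma_+}\!D-\frac{(\kappa_0r_0-w_0)^2}{2\kappa_0}+\sum_{\upsilon\ne0}\Big(r_\upsilon w_\upsilon-\frac{\kappa_\upsilon r_\upsilon^2}2\Big).\tag{S14}$$

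For $\rho\ge0$, let $\mathcal W_\rho$ be the set of $\mathbf r$ such that, for some $\hat\gamma>\gamma_-+\rho$,

$$\kappa_0r_0=w_0(\hat\gamma),\qquad\kappa_\upsilon r_\upsilon<w_\upsilon(\hat\gamma)-\rho\quad\text{for all }\upsilon\ne0.$$

We take $\theta<w_0(\gamma_-)/\kappa_0$, so that $r_0>\theta$ on $\mathcal W_0$.

Use (S12) and (S14) with $\gamma=\hat\gamma$. On $\mathcal W_0$ the square vanishes, and the integral and each summand are nonnegative. Comparison with (10) gives

$$F\ge F^*+V-O(\rho+\delta)\qquad\text{on }\mathcal W_0\setminus\mathcal W_\rho.\tag{S15}$$

When $\hat\gamma>\gamma_+$, we use here that $w_\upsilon$ is increasing.

Next, $\gamma(\mathbf r^{\gamma_-})=\gamma_-$. With the other intensities set to zero, the pair $(\gamma_-,\mathbf r^{\gamma_-})$ is a strict local maximum of (S14). Hence, for small $t\ne0$,

$$\mathcal F\big(w_0(\gamma_-)/\kappa_0+t,0,\dots\big)<F^*+\int_{\gamma_-}^{\gamma_+}D.\tag{S16}$$

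### C. Almost critical points

**Lemma 3.** *Consider a bounded sequence of points with $\delta\to0$, arbitrary finite sets $\mathcal I$, $r_0\ge\theta/2$ and $\nabla F\to0$. Along a subsequence, $\gamma_X\to\gamma\ge\gamma_*$ with $D(\gamma)\ge0$, and $\kappa_0r_0\to w_0(\gamma)$. If $a<a_c$, then moreover:*

*(i) $F$ converges to an element of a fixed finite set, which is $F^*$ if $\gamma=\gamma_+$.*

*(ii) If $D(\gamma)=0$, then $|X-X[\mathbf r^\gamma]|\to0$. If $D(\gamma)>0$, then $\gamma=\gamma_*$ or some other block has $\kappa_\upsilon r_\upsilon\to w_\upsilon(\gamma)$.*

*(iii) If $\gamma\ne\gamma_+$, then for each $\eta>0$ there is $c>0$ such that, eventually, some $X'$ within distance $\eta$ of $X$ has $F(X')\le\lim F-c$.*

*Proof.* By (S9),

$$\sum_b\big|(\gamma_X-\lambda_b)s_b^2-\varrho_b\big|\le|X|\,|\nabla F|\to0.\tag{S17}$$

This forces $\gamma\ge\gamma_*$ and $\gamma>0$. On bins with $\lambda_b$ bounded away from $\gamma$, it also gives $s_b^2=\varrho_b/(\gamma-\lambda_b)$ up to a vanishing total error.

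Let $\varepsilon_\upsilon=|\nabla_{q_\upsilon}F|$. If $\gamma>2\sqrt{ap_\upsilon}$, solving (S9) for $q_\upsilon$ yields

$$\big(1-\kappa_\upsilon r_\upsilon/w^\delta_\upsilon(\gamma_X)\big)\psi_\upsilon=O(\varepsilon_\upsilon).$$

There are two alternatives. Either $|q_\upsilon|=O(\varepsilon_\upsilon)$, or $\kappa_\upsilon r_\upsilon\to w_\upsilon$ and $|q_\upsilon|^2\to w_\upsilon w_\upsilon'/\kappa_\upsilon$. In the second case we call the block *condensed*.

If $\gamma=2\sqrt{ap_\upsilon}$, the semicircle integral of $(\gamma-\lambda)^{-2}$ diverges. Solving (S9) on bins away from the edge, and using that $q_\upsilon$ is bounded, shows that $r_\upsilon\to0$ uniformly over such blocks.

The target is therefore condensed. From $|X|^2=1+\gamma_X$ we obtain

$$D(\gamma)\ge\sum_{\upsilon\ne0\text{ condensed}}\frac{w_\upsilon w_\upsilon'}{\kappa_\upsilon},\qquad\text{with equality if }\gamma>\gamma_*.\tag{S18}$$

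This proves the first assertions and the second part of (ii). If $D(\gamma)=0$, then $q_0$ and the $s_b$ away from the edge exhaust the norm of $X$. The same holds for $X[\mathbf r^\gamma]$, and these coordinates agree in the limit. This completes (ii).

For (i), evaluate (S11) at $\gamma_X$. By (S9), the block terms sum to $\sum_\upsilon\kappa_\upsilon r_\upsilon^2/2+o(1)$. Both $\sum_bs_b^2$ and $\sum_b\varrho_b^2/s_b^2$ are bounded, so $\ln(s_b^2/\varrho_b)$ is uniformly integrable under $\varrho$. By (S17) it converges in measure to $-\ln(\gamma-\lambda)$. Hence

$$F\to F^*+\int_\gamma^{\gamma_+}\!D+\sum_{\upsilon\ne0\text{ condensed}}\frac{w_\upsilon^2}{2\kappa_\upsilon}.$$

There are finitely many types. The number of condensed blocks is bounded, because $\gamma\ge\gamma_->0$. For each list of types, either $\gamma=\gamma_*$, or by (S18) $\gamma$ is one of at most two zeros of a strictly concave function. This proves (i).

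For (iii), suppose first that $D(\gamma)=0$. Then $\gamma=\gamma_-$, and the claim follows from (ii), (S16) and the continuity of $X[\cdot]$.

Suppose now that $D(\gamma)>0$. Collect all $q_\upsilon$ with $\upsilon\ne0$, and the $s_b$ with $\lambda_b$ in a slowly shrinking neighborhood of $\gamma$. These coordinates have squared norm tending to $D(\gamma)$, and the selected bins have vanishing total mass. Multiply $q_0$ by $\sqrt{1-t}$, and rescale the collected coordinates so that $|X|$ is unchanged. The displacement is $O(t)$.

In (S11), the selected bins change $F$ by $o(1)$, by (S17). A block multiplied by $\sqrt u$ contributes $\kappa_\upsilon r_\upsilon^2(u-u^2/2)$, up to a vanishing total error. This is maximal at $u=1$. So $F$ drops by at least $\kappa_0r_0^2t^2/2-o(1)$. ∎

### D. An escape path

We call $\dot X=-\frac12B\nabla F$ the *descent*, $\dot X=\frac12B^\top\nabla F$ the *ascent*, and an instantaneous displacement a *kick*.

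**Lemma 4.** *Let $a<a_c$ and $\eta>0$. There is $t_1$ such that the following holds for all small $\delta$. Let $\mathcal I$ contain a nontarget block of each type, and let $|X|\le R_0+1$. Then a path of duration at most $t_1$ leads from $X$ to $\{r_0\le\theta/2\}$. It consists of descents, kicks of size at most $\eta$ whose number is bounded independently of $\eta$, and at most one ascent, along which $F$ rises by at most $V+\eta$. It stays in $|X|\le R-1$. It begins with a descent of unit duration, after which $s_b^2\ge c\varrho_b$.*

*Proof.* Along the descent, and along the reversed ascent, $|X|$ decreases when it is large. This follows from (S9) and $\kappa_\upsilon r_\upsilon^2\le\frac23|X|^2|q_\upsilon|^2$. Equation (S9) also shows that $s_b^2\ge c\varrho_b$ holds after unit time and then persists. All kicks used below preserve these bounds. In particular, $F$ is bounded uniformly in $\delta$ after unit time.

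It suffices to take any sequence of starting points with $\delta_j\to0$ and construct, along a subsequence, paths of duration $O(\sqrt j)$.

Within time $\sqrt j$, the descent either reaches $r_0\le\theta/2$ or passes through points with $\nabla F\to0$. In the latter case apply Lemma 3. Unless the points approach $X^*$, kick below the limiting value of $F$ and descend again. By (i), this procedure stops after a bounded number of kicks. It ends at $r_0\le\theta/2$, or arbitrarily near $X^*$.

To continue from $X^*$, we find arbitrarily close vectors $\mathbf r^+\in\mathcal W_0$ and $\mathbf r^-\notin\mathcal W_0$ with $\mathcal F(\mathbf r^\pm)<F^*+V$. If the first term of (10) is the minimum, (S16) provides them. Otherwise the minimum is attained at some block $\upsilon$ and an interior point $\gamma$, where $D=w_\upsilon w_\upsilon'/\kappa_\upsilon$. Take

$$r_0^\pm=\frac{w_0}{\kappa_0}\pm\frac t{w_0'},\qquad r_\upsilon^\pm=\frac{w_\upsilon}{\kappa_\upsilon}\mp\frac t{w_\upsilon'}.$$

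Then $\gamma(\mathbf r^\pm)=\gamma$, and (S14) gives the strict inequality.

By (S15), the reversed ascent from $X[\mathbf r^+]$ stays in a fixed $\mathcal W_\rho$ with $\rho>0$. By Lemma 3(ii), it passes arbitrarily near $X^*$ within time $\sqrt j$. Read forward, it is an ascent that raises $F$ by at most $V+o(1)$. The flows commute with rotations of the target block, or with its sign flip if it is a scalar. We can therefore match the direction of $\psi_0$ and join this ascent by a small kick.

At its end, kick to $X[\mathbf r^-]$ and repeat the descending procedure with sufficiently small kicks. By (S15) the path cannot reenter $\mathcal W_0$. It therefore ends at $r_0\le\theta/2$. ∎

## III. Proof of the theorem

### A. Loss above capacity

If $a>a_c$, then $D<0$ everywhere. By Lemma 3, $|\nabla F|\ge d>0$ wherever $r_0\ge\theta$ in the ball, with $d$ independent of small $\delta$. By Lemma 2 and Markov's inequality, each round that starts there lowers $\mathcal L$ by an amount independent of $N$, with probability tending to one. On the ball, $\mathcal L$ is bounded independently of $N$.

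Together with (S5), this shows that from any state, $\tau$ is at most a constant with probability at least $1/2$. The Markov property gives (a).

### B. Lower bound on the lifetime

Write $X^*=(q^*,s^*)$, and put $\psi^\circ=\sum_b(e_{0b}q^*_{0b}+s_b^*\hat z_b)$, where $\hat z_b$ is a uniformly random unit vector in the range of $\Pi_b$. By (S7), with high probability $X^{\mathcal I}(\psi^\circ)=X^*+o(1)$ for every $\mathcal I$. Draw independent spins with means $\tanh(\sqrt\epsilon\,\xi_i\cdot A^{-1}\psi^\circ)$. By (S2), they have $\psi=\psi^\circ+O(\sqrt\epsilon)$ with high probability. So there is an initial state with $\mathcal L\le F^*+o(1)$ and intensities near $\mathbf r^{\gamma_+}$.

Fix a small $\rho>0$, and observe the chain at the ends of rounds. Without jumps, it moves by $o(1)$ per round in the rotating frame. By (S15), applied to a leading set, it cannot leave $\mathcal W_\rho$ before $\mathcal L$ reaches $F^*+V-C\rho$. Until then $|\psi|\le R$, because $\mathcal L\ge|\psi|^4/6-C(1+|\psi|^2)$.

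By Lemma 3, an almost critical sequence in $\mathcal W_\rho$ has $\gamma=\gamma_+$ and $F\to F^*$. Lemma 2 therefore applies whenever $\mathcal L\ge F^*+\rho$. During each excursion above this level, $e^{n\mathcal L/2\Theta'}$, killed at jumps and stopped at the upper level, is a supermartingale. The excursion reaches the upper level without a jump with probability at most $e^{-n(V-C\rho)/2\Theta'}$. Jumps are much rarer than this. A union bound over starting times gives

$$\mathbb P(\tau\le t)\le2(t+K)\,e^{-n(V-C\rho)/2\Theta'}.$$

Taking $\rho$ small and $\Theta'$ close to $\Theta_{\max}$ proves the lower bound in (11).

### C. Upper bound on the lifetime

By (S5), we may start from $|\psi|\le R_0$. Define the seminorms

$$\|\psi\|_\upsilon^2=\sum_b\sum_{j\ge0}(36a)^{-j}\,|E_\upsilon^\top\bar G^j\Pi_b\psi|^2.$$

By (S7), these squares sum to at most $2|\psi|^2+o(1)$ over any $k$ blocks. Let $\mathcal I$ consist of the target, one other block of each type, and the $k$ blocks with the largest seminorm. Every untracked block then has $\|\psi\|_\upsilon=O(k^{-1/2})$.

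Let $\bar X$ be the path of Lemma 4 starting at $X^{\mathcal I}(\psi)$. After the first unit of slow time, tilt each round by $Y^\top(2\mu\Theta)^{-1}u$, where

$$u=\mu\nabla F(\bar X)\,\mathbf 1_{\rm ascent}-C_1(X-\bar X).$$

We stop tilting if $|\psi|>R$. The size of $u$ is bounded in terms of $\delta$. The number of rounds is independent of $N$, so the terms $YZ$ and $\max_\upsilon\|Z\|_\upsilon$ are negligible with probability tending to one.

First, untracked blocks stay small. The operators $\bar G$, $\Pi_b$, $B$ and $\Sigma$ are bounded for $\|\cdot\|_\upsilon$. By (S7), vectors along $e_{\upsilon'b}$ with $\upsilon'\in\mathcal I$ have negligible seminorm for $\upsilon\notin\mathcal I$. So by (S6), $\max_{\upsilon\notin\mathcal I}\|\psi\|_\upsilon$ grows at most exponentially, at a rate depending on $\delta$ and $\varsigma$. Its initial value and source term are controlled by the later parameters $k,K,\epsilon$. Gronwall's inequality gives $r_{\rm out}=o(1)$ throughout.

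Second, Lemma 1 gives $\dot s_b\ge\mu_b\varrho_b/s_b-C(\delta)$. After unit time, $s_b$ is therefore bounded below independently of $\varsigma$. The lemma then reads

$$\dot X=-\tfrac12B\nabla F(X)+u+o(1)(1+|u|).$$

The polynomial part of the drift is Lipschitz on the ball, uniformly in $\delta$ and $\mathcal I$. The terms $\mu_b\varrho_b/s_b$ are decreasing. For a large constant $C_1$, between kicks,

$$\frac d{dt}|X-\bar X|\le-|X-\bar X|+o(1)(1+|u|).$$

During the first unit of time the distance is $o(1)$. It follows that $|X-\bar X|=O(\eta)$ and $\int|X-\bar X|^2dt=O(\eta^2)$. For small $\eta$, the tilted chain reaches $r_0\le\theta$ with probability tending to one.

Along the ascent, $\dot F=\frac12\nabla F\cdot\mu\nabla F$. By (S4), the relative entropy of the tilted path law is

$$H=n\Big[\frac14\,\mathbb E\!\int u\cdot(\mu\Theta)^{-1}u\,dt+o(1)\Big]\le n\Big[\frac V{2\Theta_{\min}}+O(\eta)\Big].$$

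An event of tilted probability $Q$ has original probability at least $\exp[-(H+\ln2)/Q]$. So from every state, the memory is lost within a bounded time with probability at least $\exp[-n(V/2\Theta_{\min}+O(\eta))]$. The Markov property gives the upper bound in (11).

### D. Spectra without lines

Here $\bar G=0$, and we take $\mathcal I=\{0\}$. Without (R), Eq. (S6) still holds if the cubic terms of the other blocks are left as $K$-step averages. These are $O(r_{\rm out})$, so Lemma 1 is unchanged.

Let $a<a_c$. Repeat Sec. III B with $F(X^{\{0\}})$ in place of $\mathcal L$, and with upper level $F^*+2\rho$. The argument is valid as long as $r_{\rm out}$ stays below a sufficiently small constant. Below the upper level, (S12) and (S14) give $\gamma_X\ge\gamma_+/2$. Outside an event of probability $e^{-cN}$ per round, every other block then obeys

$$\dot\psi_\upsilon=-\gamma_XB\psi_\upsilon+O(|\psi_\upsilon|^3)+o(1).$$

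This contraction keeps $r_{\rm out}$ small. Hence $\mathcal T\ge e^{cN}$.

Let $a>a_c$. The cubic term of a rotation block contributes to $s_b\dot s_b$ at least

$$\frac{r_\upsilon^2}6\Big(3\mu-|B|\,\Big|\frac1K\sum_{t<K}e^{4i\omega_\upsilon t}\Big|\Big).$$

At multiples of $\pi/2$ we have $|B|\le\sqrt2\mu$, so this is nonnegative near them. Elsewhere it is nonnegative for large $K$. Scalar blocks also contribute nonnegatively. Whatever the other blocks do, the proof of Lemma 1 therefore gives

$$\dot s_b\ge\mu_b(\varrho_b/s_b-\gamma_Xs_b),\qquad\dot r_0=2\mu_0r_0(\kappa_0r_0-\gamma_X),$$

up to an error vector of norm $o(1)$.

Suppose that $r_0>\theta$ and $|\psi|\le R_0$ during a long interval of slow time, chosen after $\varsigma$. Denote time averages by $\langle\cdot\rangle$, and put $\bar\varrho=\sum_b\varrho_b$. Integrating the derivative of $\ln r_0$ gives $\langle\gamma_X\rangle=\kappa_0\langle r_0\rangle+o(1)$. Next integrate the derivative of $\sum_b(\varrho_b/\mu_b)\ln s_b$. Using $\sum_b\varrho_b^2/s_b^2\ge\bar\varrho^2/|s|^2$ and Jensen's inequality, we get $\langle|s|^2\rangle\ge\bar\varrho/\langle\gamma_X\rangle-o(1)$.

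Since $1+\gamma_X=r_0+|s|^2$, these relations give $D(\langle\gamma_X\rangle)\ge-o(1)$. This contradicts $\max D<0$. With (S5), the memory is thus lost within a bounded time with high probability, from every state. The Markov property completes the proof of (c). ∎
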